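# Commitment Without Profiles: Learning to Defend Against Arbitrary Monotone Attackers in Subexponentially Many Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a repeated Stackelberg security game, a defender commits in each round to a randomized coverage of $n$ targets and sees only which target is attacked. The standard no-regret algorithms need a list of the possible attacker types. We remove the list: every round may bring a new attacker, whose utilities are unknown and may be nonlinear or random. We assume that covering a target never makes it more attractive, that the defender can always withdraw coverage, and that the attacker sequence is fixed in advance. Against the best strategy whose coverage probabilities are multiples of $1/r$, our algorithm reaches average regret $\epsilon$ after $\exp(O(n^{1/3}\log^2(nr/\epsilon)))$ rounds, although there can be exponentially many such strategies. The same algorithm adapts to the attackers it meets, and needs a number of rounds polynomial in $n$, $r$, $1/\epsilon$ and an approximate dimension of their population. The method also learns any random utility model on $n$ items, to constant error on every menu, from $2^{\tilde O(n^{1/3})}$ adaptively chosen queries. We show that $n^{\Omega(\log n)}$ rounds are necessary for average regret of order $n^{-1/2}$, and that lowering the exponent $1/3$ would lower it for approximating conjunctions under arbitrary distributions. Our bounds concern information, not running time.

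## 1. INTRODUCTION

A *Stackelberg security game* is played by a defender, who announces a randomized deployment of her resources, and an attacker, who studies the deployment and then strikes one target. To choose well, the defender must know how attackers will react. Balcan, Blum, Haghtalab, and Procaccia [2015] showed that online learning can supply part of this knowledge. Given a list of $k$ attacker types, a defender who sees only the attacked targets can nearly match the best fixed deployment, after a number of rounds polynomial in $k$ and in the number $n$ of targets.

Somebody still has to write the list. Balcan et al. asked whether one can do without it, and proved that unrestricted attackers force linear regret. Their adversary, however, wins by hiding the only good deployments in an interval of length $2^{-T}$, where $T$ is the number of rounds. Once coverage is specified to a fixed precision, this obstacle disappears, because each deployment can be treated as an arm of a bandit. The difficulty becomes quantitative. There are exponentially many arms, and a defender with no model of her opponents seems obliged to try them all.

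### 1.1. Model and Conceptual Contributions

We keep the feedback model of Balcan et al. and make no assumption on the number of attacker types. The attackers need only be *monotone*: each has a utility for each target that does not increase with that target's coverage. This includes the usual linear attackers, risk-averse attackers, and attackers who err according to a quantal response model. We also make the standard assumption that subsets of schedules are schedules. The benchmark is the best strategy whose coverage probabilities are multiples of $1/r$. Our question is:

> *How many rounds does a defender need when she knows nothing else about the attackers?*

The main idea is that in a security game the defender can *certify* a prediction about a strategy she has never played. Products of attack indicators are again attack indicators, so she can measure the squares of her own predictors. This lets her turn any predictor into a lower bound on the frequency of an attack. The bound is valid for every population of attackers, and it is nearly tight when the predictor is accurate. She needs no prior reason to trust the predictor.

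### 1.2. Overview of Our Results

All the upper bounds below assume monotone attackers and subset-closed schedules. The regret bounds assume a sequence fixed in advance, and use the benchmark just described.

Our main result (Theorem 5.1) is an algorithm whose average regret is $O(\epsilon)$ after $\mathrm{poly}(n,r,1/\epsilon,D)$ rounds. Here $D$ is the dimension of a linear space that approximates the attack indicators, in mean square, over the attackers who arrive. The algorithm knows neither the space nor $D$. In Section 4 we bound $D$, with the following consequences.

| Unknown attackers | Rounds sufficient for average regret $O(\epsilon)$ |
|---|---|
| Arbitrary | $\exp(O(n^{1/3}\log^2(nr/\epsilon)))$ |
| $k$ randomized types, each with payoffs independent across targets | $\mathrm{poly}(k)\,(nr/\epsilon)^{O(\log(nr/\epsilon))}$ |
| $k$ deterministic types | $\mathrm{poly}(n,r,k,1/\epsilon)$ |

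The first row is our answer to the question above. The best earlier guarantee we know for it is the bandit bound [Auer et al. 2002], which requires as many rounds as there are strategies. That number is $2^{\Omega(n)}$ even with a single resource and $r=n$.

For i.i.d. attackers, we also learn the attack probabilities of *all* these strategies simultaneously (Section 6). In particular, any random utility model on $n$ items can be learned to constant error on every menu from $2^{\tilde O(n^{1/3})}$ adaptive queries. The best earlier bound we know is $n^{O(\sqrt n)}$.

Section 7 gives a converse. It shows that $n^{\Omega(\log n)}$ rounds are needed for average regret of order $n^{-1/2}$, already with $k\le\sqrt n$ randomized types. So the second row has the right worst-case order, $n^{\Theta(\log n)}$, when $k$, $r$ and $1/\epsilon$ are polynomial in $n$. We do not prove that the first row is tight. We do prove that any improvement of its exponent would carry over to the approximation of conjunctions under arbitrary distributions, where $1/3$ is the best exponent we know of.

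### 1.3. Related Work

Three lines of work are closest to ours.

1. *Known types.* Balcan et al. [2015] obtain regret $\tilde O(nk\,T^{2/3})$. Reductions to linear bandits improve the rate to $\sqrt T$ [Bernasconi et al. 2023; Balcan et al. 2025]. If the list must contain every possible attacker, then $k$ is exponential in $n$.
2. *Unknown types.* A single unknown attacker can be handled with polynomially many queries [Blum et al. 2014; Haghtalab et al. 2022]. Haghtalab et al. [2016] treat a single boundedly rational attacker. For general Stackelberg games with several unknown types, Bollini et al. [2026] prove a regret lower bound exponential in the bit complexity of the payoffs, and then assume that the type is revealed after each round.
3. *Choice models.* Susan et al. [2022] actively learn distributions over rankings, with polynomially many queries when the frequent rankings are random. Chierichetti et al. [2024] show that menus of size $\Theta(\sqrt n)$ are necessary and sufficient to predict an arbitrary random utility model, which gives the $n^{O(\sqrt n)}$ bound above. We use larger menus, chosen adaptively.

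Several of our tools have precedents. The exponent $1/3$ comes from the agnostic learning algorithm for disjunctions of Diakonikolas et al. [2025]. Theorem 4.3 adapts their idea to multivalued thresholds, using a sampling step in the style of Clarkson [1995]; the idea of shrinking the universe with sampled sets goes back to Babai et al. [1986]. Lemma 4.4 parallels results of Blais et al. [2010] for product distributions. Passing from mean-square to one-sided approximation by squaring is in the spirit of Bazzi [2009] and Razborov [2009]. Lemma 5.4 is a standard leverage-score argument (see Cohen et al. [2015]). Section 7 uses the orthogonality and duality arguments of statistical query lower bounds [Feldman 2012; Dachman-Soled et al. 2015].

Those learning results have access to sampled inputs, whereas our defender never sees an attacker's preferences. Our contribution is to show that an approximation which merely *exists* can be found and certified using feasible deployments alone, against an adversarial sequence.

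## 2. PRELIMINARIES

A repeated security game has the following components.

- *Targets* $N=\{1,\dots,n\}$, with $n\ge2$, and a *time horizon* $T$.
- *Strategies.* The defender assigns resources to schedules, which are sets of targets. A mixed strategy is identified with its vector $\mathbf p\in[0,1]^n$ of coverage probabilities, and $\mathcal P$ is the set of these vectors. Subsets of schedules are schedules, so $\mathcal P$ is downward closed.
- *Precision.* For an integer $r\ge1$, let $Y=\{0,1/r,\dots,1\}$ and $\mathcal G=\mathcal P\cap Y^n$. Our upper bounds use only that $\mathcal G$ is a nonempty downward closed subset of $Y^n$. Note that $\ln|\mathcal G|\le nr$.
- *Defender utility.* If target $i$ is attacked, the defender receives $U_d(i,\mathbf p)=u_d^c(i)p_i+u_d^u(i)(1-p_i)$. The payoffs $u_d^c(i),u_d^u(i)\in[-1,1]$ are known to her.
- *Types.* A type $\alpha$ is a strict total order $\succ_\alpha$ on $N\times Y$ such that $(i,x)\succ_\alpha(i,x')$ whenever $x<x'$. Facing $\mathbf p$, it attacks the target $b_\alpha(\mathbf p)$ whose pair $(i,p_i)$ ranks highest.

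An attacker whose utility for each target is a nonincreasing function of its coverage, and who breaks ties by a fixed order of the targets, has such a type. An *attacker* is, more generally, a distribution over types. We write $\mu(f)$ for the expectation of a function $f$ of the type under a distribution $\mu$.

An attacker has *independent payoffs* if he draws a nonincreasing function $u_l:Y\to\mathbb R$ independently for each target $l$, and then maximizes $u_l(p_l)$ with a fixed tie-breaking order. A quantal response attacker with monotone utilities is an example, whatever his degree of rationality.

## 3. PROBLEM FORMULATION

Before play begins, an adversary chooses attackers $\mu_1,\dots,\mu_T$. In round $t$ the defender picks $\mathbf p_t$, possibly at random. A type $\alpha_t\sim\mu_t$ is drawn independently, and the defender observes only $b_{\alpha_t}(\mathbf p_t)$. Her *regret* is

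$$\max_{\mathbf p\in\mathcal G}\ \mathbb E\sum_{t=1}^T U_d(b_{\alpha_t}(\mathbf p),\mathbf p)\;-\;\mathbb E\sum_{t=1}^T U_d(b_{\alpha_t}(\mathbf p_t),\mathbf p_t).$$

Point masses $\mu_t$ give the deterministic sequences of Balcan et al. We call $\mu=\frac1T\sum_t\mu_t$ the *population*.

Some limit on precision is necessary, by Theorem 7.1 of Balcan et al. Ours often costs little. Suppose the attackers' utilities are defined at all coverage levels, and round $\mathbf p\in\mathcal P$ down to $\mathcal G$. The defender loses at most $2/r$ in a round if the attack is unchanged, and at most $2$ otherwise. So for $r\ge1/\epsilon$, our bounds extend, up to $O(\epsilon T)$, to every mixed strategy for which rounding changes an expected fraction $O(\epsilon)$ of the attacks.

For example, take arbitrary monotone linear attackers with payoffs in $[-1,1]$, and add independent noise of density at most $\phi$ to the utility of each target. Rounding changes an attack only if two utilities are within $2/r$, which has probability at most $2n^2\phi/r$. With $r\ge(1+n^2\phi)/\epsilon$, we then compete with *all* mixed strategies.

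### 3.1. Methodology

As in Balcan et al., we divide time into blocks and feed estimated losses to a full-information algorithm. We use the following guarantee [Cesa-Bianchi and Lugosi 2006, Theorem 2.2].

**PROPOSITION 1.** *Let $\hat c_1,\dots,\hat c_Z:\mathcal G\to[0,1]$ be arbitrary. Let $\rho_1$ be uniform, and let $\rho_{\tau+1}(\mathbf p)\propto\rho_\tau(\mathbf p)e^{-\epsilon\hat c_\tau(\mathbf p)}$. Then for every $\mathbf p\in\mathcal G$,*
$$\sum_{\tau=1}^Z\langle\rho_\tau,\hat c_\tau\rangle-\sum_{\tau=1}^Z\hat c_\tau(\mathbf p)\le\frac{\ln|\mathcal G|}{\epsilon}+\frac{\epsilon Z}{8}.$$

Balcan et al. construct unbiased estimates of all losses. We give up unbiasedness. It suffices that no loss is significantly overestimated, and that the estimates are accurate on average under the current distribution $\rho_\tau$.

## 4. CHARACTERISTICS OF ATTACKER POPULATIONS

We first record the algebra of attack indicators, and then show that they lie close to a space of small dimension.

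For $\mathbf p\in\mathcal G$ and $i\in N$, let $\chi_{\mathbf p,i}(\alpha)=\mathbb I[b_\alpha(\mathbf p)=i]$. A *slice* is a pair $(i,x)\in N\times Y$, and $\mathbf p$ lies in it if $p_i=x$. Having fixed a slice, define for $l\ne i$ and $z\in Y$

$$y_{l,z}(\alpha)=\mathbb I[(l,z)\succ_\alpha(i,x)],\qquad X_{\mathbf p,i}=\sum_{l\ne i}y_{l,p_l}.$$

Thus $X_{\mathbf p,i}$ counts the targets that the attacker prefers to $i$, and $\chi_{\mathbf p,i}=\mathbb I[X_{\mathbf p,i}=0]$.

Write $\mathbf q\wedge\mathbf q'$ for the coordinatewise minimum. Write $\mathbf q[l\downarrow z]$ for $\mathbf q$ with $q_l$ replaced by $\min(q_l,z)$. Both operations preserve membership in $\mathcal G$.

**LEMMA 4.1.** *If $\mathbf q,\mathbf q'\in\mathcal G$ lie in the slice $(i,x)$ and $l\ne i$, then*
$$\chi_{\mathbf q,i}\,\chi_{\mathbf q',i}=\chi_{\mathbf q\wedge\mathbf q',i}\qquad\text{and}\qquad \chi_{\mathbf q,i}\,y_{l,z}=\chi_{\mathbf q,i}-\chi_{\mathbf q[l\downarrow z],i}.$$

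PROOF. Let $\theta_l(\alpha)$ be the least $z\in Y$ with $(i,x)\succ_\alpha(l,z)$, or $\infty$ if there is none. By monotonicity, $y_{l,z}=\mathbb I[\theta_l>z]$. Hence $\chi_{\mathbf q,i}=\mathbb I[\theta_l\le q_l\text{ for all }l\ne i]$, and both identities follow. □

We call $\boldsymbol\theta(\alpha)=(\theta_l(\alpha))_{l\ne i}$ the *threshold vector* of $\alpha$ in the slice, and ignore coordinate $i$ when comparing it with a strategy.

*Definition 4.2.* The *approximate dimension* $\dim_\gamma(\mu)$ is the least $D\ge1$ for which there is a linear space $V$ of functions of the type, of dimension at most $D$, such that
$$\min_{g\in V}\mu\big((\chi_{\mathbf p,i}-g)^2\big)\le\gamma\qquad\text{for all }\mathbf p\in\mathcal G,\ i\in N.$$

If $k$ types carry mass at least $1-\gamma$, their indicator functions show that $\dim_\gamma(\mu)\le k$. The next theorem needs no assumption on $\mu$.

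**THEOREM 4.3.** *For every distribution $\mu$ over types and every $\gamma\in(0,1/2]$,*
$$\dim_\gamma(\mu)\le\exp\big(O(n^{1/3}\log^2(nr/\gamma))\big).$$

PROOF. There are $n(r+1)$ slices, so it suffices to construct a space for one slice $(i,x)$. Let $h=\lceil n^{2/3}\rceil\ge2$. For $\mathbf w\in Y^{N\setminus\{i\}}$, call a type *far from* $\mathbf w$ if $\theta_l>w_l$ for more than $h$ coordinates $l$, and *near* $\mathbf w$ otherwise. Let
$$F(\mathbf p,\mathbf w)=\{\alpha:\ \boldsymbol\theta(\alpha)\le\mathbf p\text{ and }\alpha\text{ is far from }\mathbf w\}.$$

*Step 1: a net.* There are at most $(r+1)^{2n}$ such sets. Draw $M=\lceil(2/\gamma)(2n\ln(r+1)+1)\rceil$ types from $\mu$. The probability that they miss some $F(\mathbf p,\mathbf w)$ of measure above $\gamma/2$ is at most $(r+1)^{2n}e^{-\gamma M/2}<1$. Fix a sample that misses none, and call it the net.

*Step 2: few reference vectors.* Fix $\mathbf p$ in the slice, and let $A$ be the set of net types with $\boldsymbol\theta\le\mathbf p$. Put $s=\lceil2n/h\rceil$. We construct $\mathbf w\le\mathbf p$ such that every member of $A$ is near $\mathbf w$.

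Start from $\mathbf w=\mathbf 0$. Suppose the set $A'\subseteq A$ of types far from $\mathbf w$ is nonempty. Draw threshold vectors $\boldsymbol\theta^0,\dots,\boldsymbol\theta^s$ of members of $A'$, independently and uniformly. By symmetry, in each coordinate $\boldsymbol\theta^0$ strictly exceeds all the others with probability at most $1/(s+1)$. The expected number of such coordinates is at most $h/2$, so it exceeds $h$ with probability at most $1/2$.

Consequently, for some choice of $\boldsymbol\theta^1,\dots,\boldsymbol\theta^s$, replacing $\mathbf w$ by its coordinatewise maximum with these vectors leaves at most half of $A'$ far. Types that were near remain near, and still $\mathbf w\le\mathbf p$. After at most $\log_2M+1$ such stages, $A'$ is empty.

The set $F(\mathbf p,\mathbf w)$ now misses the net, so its measure is at most $\gamma/2$. Moreover, $\mathbf w$ is determined by at most $s(\log_2M+1)$ net types. As $\mathbf p$ varies, $\mathbf w$ therefore ranges over a set $\mathcal W$ of size
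$$|\mathcal W|\le(M+1)^{s(\log_2M+1)}=\exp\big(O(n^{1/3}\log^2(nr/\gamma))\big).$$

*Step 3: a polynomial.* Let $C_d$ be the Chebyshev polynomial of degree $d=\lceil\frac14\sqrt h\,\ln(8/\gamma)\rceil$, and put
$$Q(u)=C_d\Big(\frac{h+1-2u}{h-1}\Big)\Big/\,C_d\Big(\frac{h+1}{h-1}\Big).$$
Then $Q(0)=1$. The denominator is at least $\frac12\big(\frac{\sqrt h+1}{\sqrt h-1}\big)^d\ge\frac12e^{2d/\sqrt h}$, so $Q(u)^2\le\gamma/2$ on $[1,h]$. Define
$$g=\mathbb I[\alpha\text{ is near }\mathbf w]\cdot Q(X_{\mathbf p,i}).$$
If $\alpha$ is near $\mathbf w$, then $X_{\mathbf p,i}\le h$ because $\mathbf w\le\mathbf p$. Hence $(\chi_{\mathbf p,i}-g)^2\le\gamma/2$. If $\alpha$ is far from $\mathbf w$, the squared error is the indicator of $F(\mathbf p,\mathbf w)$. The mean squared error is thus at most $\gamma$.

Every such $g$ is a linear combination of functions $\mathbb I[\text{near }\mathbf w]\cdot\pi$, where $\mathbf w\in\mathcal W$ and $\pi$ is a monomial of degree at most $d$ in the $y_{l,z}$. There are at most $|\mathcal W|\,(n(r+1))^d$ of these, and $d=O(n^{1/3}\log(1/\gamma))$. □

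**LEMMA 4.4.** *If $\mu$ is a mixture of $k$ attackers with independent payoffs and $\gamma\in(0,1/2]$, then $\dim_\gamma(\mu)\le k\,(2nr)^{O(\log(1/\gamma))}$.*

PROOF. We may use approximating functions that also depend on auxiliary random variables. Indeed, taking conditional expectations given the type increases neither the dimension nor the error. Using the identity of the mixture component as one such variable, it suffices to treat $k=1$ and a single slice $(i,x)$.

Write $u_i(x)$ as a nondecreasing function of a uniform variable $\xi\in[0,1]$ that is independent of the other targets' payoffs. Given $\xi$, the variable $X=X_{\mathbf p,i}$ is a sum of independent Bernoulli variables. Its conditional mean $a(\xi)$ is nonincreasing in $\xi$.

Let $\Lambda=\ln(3/\gamma)$, $J=\lceil3/\gamma\rceil$ and $d=\lceil12\Lambda\rceil$. Let $s\in[0,1]$ be the least multiple of $1/J$ such that $a(\xi)\le\Lambda$ for all $\xi\in(s,1]$. Define
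$$g=\mathbb I[\xi>s]\sum_{j=0}^d(-1)^j\binom Xj.$$
The sum equals $1$ if $X=0$, and $(-1)^d\binom{X-1}{d}$ otherwise. There are three ranges of $\xi$.

- If $\xi\le s-1/J$, then $a(\xi)>\Lambda$. The conditional mean squared error is $\Pr[X=0\mid\xi]\le e^{-\Lambda}=\gamma/3$.
- The range $s-1/J<\xi\le s$ has probability at most $\gamma/3$, and there the squared error is at most $1$.
- If $\xi>s$, the squared error is at most $4^X\,\mathbb I[X>d]\le2^{-d}8^X$. Its conditional mean is at most $2^{-d}e^{7\Lambda}\le\gamma/3$.

Finally, $g$ lies in the span of the functions $\mathbb I[\xi>j/J]\cdot\pi$, where $0\le j\le J$ and $\pi$ is a monomial of degree at most $d$ in the $y_{l,z}$. There are at most $(J+1)(n(r+1))^d$ of these. □

## 5. UPPER BOUNDS – REGRET

We now show that the defender can exploit a small approximate dimension without knowing the approximating space.

**THEOREM 5.1.** *Consider a repeated security game with subset-closed schedules, and let $\epsilon\in(0,1)$. There is an algorithm, which knows only $\mathcal G$, $U_d$, $T$ and $\epsilon$, with the following property. Let $\mu_1,\dots,\mu_T$ be any sequence of monotone attackers fixed in advance, with population $\mu$. Put $\gamma=\epsilon^4/(n^4r)$ and $D=\dim_\gamma(\mu)$. If*
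$$T\ge\big(n^3rD/\epsilon^2\big)^{12},$$
*then the regret against the best strategy in $\mathcal G$ is at most $60\,\epsilon T$.*

Substituting the bounds of Section 4 gives the following.

**COROLLARY 5.2.** *In the setting of Theorem 5.1, there is an absolute constant $C$ such that the regret is at most $60\,\epsilon T$ in each of these cases:*

1. *$T\ge\exp(Cn^{1/3}\log^2(nr/\epsilon))$, with no further assumption on the attackers;*
2. *$T\ge k^{12}(nr/\epsilon)^{C\log(nr/\epsilon)}$, and $\mu$ is a mixture of $k$ attackers with independent payoffs;*
3. *$T\ge(n^3rk/\epsilon^2)^{12}$, and $k$ types carry mass at least $1-\gamma$.*

### 5.1. Overview of the Approach

The defender would like to know $\mu(\chi_{\mathbf p,i})$ for exponentially many $\mathbf p$. A natural plan is to sample a few strategies and to write each $\chi_{\mathbf p,i}$ approximately as a combination $g$ of their indicators. A small approximate dimension ensures that this is possible for a typical $\mathbf p$. But the right coefficients depend on the unknown population. Worse, checking a proposed $g$ seems to require playing $\mathbf p$.

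We avoid this by measuring $2g-(1+\kappa X_{\mathbf p,i})g^2$, for a large $\kappa$, in place of $g$. This expression has three useful properties:

- It never exceeds $\chi_{\mathbf p,i}$ by more than $1/\kappa$, whatever $g$ is. The defender can therefore safely maximize its average over the coefficients.
- It is close to $\chi_{\mathbf p,i}$ when $g$ is.
- It is a combination of indicators from a short list that does not depend on $\mathbf p$. The reason is that $X_{\mathbf p,i}$ involves one coordinate of $\mathbf p$ at a time.

Losses are nonnegative, so lower bounds on attack frequencies give the optimistic loss estimates that Section 3.1 asked for.

### 5.2. Creating Certified Estimators

Fix $\kappa\ge2$. For a function $g$ of the type, define
$$\Phi_{\mathbf p,i}(g)=2g-(1+\kappa X_{\mathbf p,i})\,g^2.$$

**LEMMA 5.3.** *At every type,*
$$\chi_{\mathbf p,i}-\frac1\kappa-2\kappa n\,(g-\chi_{\mathbf p,i})^2\ \le\ \Phi_{\mathbf p,i}(g)\ \le\ \chi_{\mathbf p,i}+\frac1\kappa.$$

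PROOF. Write $X=X_{\mathbf p,i}$. If $X=0$, then $\chi_{\mathbf p,i}=1$ and $\Phi_{\mathbf p,i}(g)=1-(g-1)^2$, so both inequalities hold.

Otherwise $\chi_{\mathbf p,i}=0$ and $1\le X\le n-1$. Maximizing the quadratic in $g$ gives $\Phi_{\mathbf p,i}(g)\le1/(1+\kappa X)\le1/\kappa$. Since $2g\ge-1/\kappa-\kappa g^2$, we also have $\Phi_{\mathbf p,i}(g)\ge-1/\kappa-(1+\kappa n)g^2$. □

The next lemma shows that random samples can stand in for the unknown approximating space.

**LEMMA 5.4.** *Let $f_0,\dots,f_m$ be i.i.d. vectors of norm at most $1$ in a Euclidean space. Suppose that they always lie within squared distance $\gamma$ of a fixed subspace $V$ of dimension at most $D$. Then*
$$\mathbb E\min_{\|\lambda\|_2\le1}\Big\|f_0-\sum_{j=1}^m\lambda_jf_j\Big\|^2\le2\Big(\frac{D}{m+1}+\gamma\Big).$$

PROOF. The ridge regression formula gives
$$\sigma:=\min_{\lambda\in\mathbb R^m}\Big\{\Big\|f_0-\sum_{j\ge1}\lambda_jf_j\Big\|^2+\|\lambda\|_2^2\Big\}=f_0^\top\Big(I+\sum_{j\ge1}f_jf_j^\top\Big)^{-1}f_0\le1.$$
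The minimizer has $\|\lambda\|_2\le1$ and squared residual at most $\sigma$. It therefore suffices to bound $\mathbb E\sigma$.

Let $S=\sum_{j=0}^mf_jf_j^\top$. By the Sherman–Morrison formula, $f_0^\top(I+S)^{-1}f_0=\sigma/(1+\sigma)\ge\sigma/2$. By exchangeability, the left side has expectation $\mathbb E\,\mathrm{tr}(S(I+S)^{-1})/(m+1)$.

The matrix $S(I+S)^{-1}$ is at most $I$, and at most $S$, in the positive semidefinite order. Use the first bound on $V$ and the second on $V^\perp$. The trace is then at most $D+\sum_j\mathrm{dist}(f_j,V)^2\le D+(m+1)\gamma$. □

We combine the two lemmas into a procedure. Its inputs are a distribution $\rho$ on $\mathcal G$, the number $\kappa$, and a sample size $m$.

**Choosing probes.** For each slice $(i,x)$ of positive probability under $\rho$, draw $\mathbf q_1,\dots,\mathbf q_m$ independently from $\rho$ conditioned on that slice. The *probes* of the slice are the pairs
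$$\big((\mathbf q_j\wedge\mathbf q_{j'})[l\downarrow z],\ i\big),\qquad j,j'\le m,\quad l\ne i,\quad z\in Y.$$
Taking $z=1$ shows that these include $(\mathbf q_j\wedge\mathbf q_{j'},i)$ and $(\mathbf q_j,i)$. To *run* a probe $(\mathbf q,i)$ is to play $\mathbf q$ and record whether $i$ is attacked. Every probe is feasible, and the total number is at most $H=4n^2r^2m^2$.

**Computing scores.** Let $\mathbf p$ be in the support of $\rho$, and let $i\in N$. Take the samples of the slice $(i,p_i)$, and write $g_\lambda=\sum_j\lambda_j\chi_{\mathbf q_j,i}$ and $\mathbf q_{jj'}=\mathbf q_j\wedge\mathbf q_{j'}$. By Lemma 4.1,

$$\Phi_{\mathbf p,i}(g_\lambda)=2\sum_j\lambda_j\chi_{\mathbf q_j,i}-\sum_{j,j'}\lambda_j\lambda_{j'}\Big(\chi_{\mathbf q_{jj'},i}+\kappa\sum_{l\ne i}\big(\chi_{\mathbf q_{jj'},i}-\chi_{\mathbf q_{jj'}[l\downarrow p_l],i}\big)\Big).\tag{1}$$

Only indicators of probes occur on the right. Given an estimate $\hat F(\mathbf q,i)$ for every probe, substitute these estimates for the indicators in (1). The *score* $\hat\ell(\mathbf p,i)$ is the maximum of the result over $\|\lambda\|_2\le1$.

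**LEMMA 5.5.** *Let $\mu'$ be a distribution over types, fixed before the samples are drawn, with $\dim_{\gamma'}(\mu')\le D$. Let $W=2\kappa nm$, and let $\Delta$ be the maximum of $|\hat F(\mathbf q,i)-\mu'(\chi_{\mathbf q,i})|$ over all probes. Then for every $\mathbf p$ in the support of $\rho$ and every $i$,*
$$-\frac1\kappa-W\Delta-2\kappa n\,e(\mathbf p,i)\ \le\ \hat\ell(\mathbf p,i)-\mu'(\chi_{\mathbf p,i})\ \le\ \frac1\kappa+W\Delta.$$
*Here $e(\mathbf p,i)\ge0$ does not depend on the estimates. Its expectation over the samples and over $\mathbf p\sim\rho$ is at most $2\big(D/(m+1)+\gamma'\big)$.*

PROOF. If $\|\lambda\|_2\le1$, then $\|\lambda\|_1\le\sqrt m$. The coefficients in (1) thus have total absolute value at most $2\sqrt m+m+2\kappa(n-1)m\le W$. So for every such $\lambda$, the substituted value is within $W\Delta$ of $\mu'(\Phi_{\mathbf p,i}(g_\lambda))$.

The upper bound now follows from Lemma 5.3. For the lower bound, apply Lemma 5.3 to a $\lambda$ that attains
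$$e(\mathbf p,i):=\min_{\|\lambda\|_2\le1}\mu'\big((g_\lambda-\chi_{\mathbf p,i})^2\big).$$
Conditioned on $p_i=x$, the strategy $\mathbf p\sim\rho$ and the samples of the slice $(i,x)$ are i.i.d. Lemma 5.4, applied in $L^2(\mu')$, bounds the expectation of $e(\mathbf p,i)$. □

### 5.3. Putting It All Together

Let $c(i,\mathbf p)=(1-U_d(i,\mathbf p))/2\in[0,1]$ be the defender's loss.

---

**ALGORITHM 1: Repeated Security Games with Arbitrary Monotone Attackers**

1. Set $Z=\lceil nr/\epsilon^2\rceil$, $B=\lfloor T/Z\rfloor$, $\kappa=n/\epsilon$ and $m=\lfloor T^{1/12}\rfloor$. Let $\rho_1$ be uniform on $\mathcal G$.
2. For each block $\tau=1,\dots,Z$ of $B$ rounds:
   - (a) Choose the set $\mathcal Q$ of probes for $\rho_\tau$.
   - (b) In each round independently, with probability $\epsilon$ run a uniformly random probe from $\mathcal Q$. Otherwise play a strategy drawn from $\rho_\tau$.
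   - (c) Let $\hat F(\mathbf q,i)$ be $|\mathcal Q|/(\epsilon B)$ times the number of rounds in this block in which $(\mathbf q,i)$ was run and $i$ was attacked. Compute the scores.
   - (d) Let $\hat c_\tau(\mathbf p)$ be $\sum_ic(i,\mathbf p)\,\hat\ell(\mathbf p,i)$, clipped to $[0,1]$.
   - (e) Set $\rho_{\tau+1}(\mathbf p)\propto\rho_\tau(\mathbf p)e^{-\epsilon\hat c_\tau(\mathbf p)}$.
3. Play arbitrarily in the remaining rounds.

---

PROOF OF THEOREM 5.1. We have $Z\le2nr/\epsilon^2$. The hypothesis on $T$ implies that $B\ge T/(2Z)$, and that at most $\epsilon T$ rounds remain in step 3.

Let $\bar\mu_\tau$ be the average of the attackers in block $\tau$. The true average loss of $\mathbf p$ in this block is
$$c_\tau(\mathbf p)=\sum_ic(i,\mathbf p)\,\bar\mu_\tau(\chi_{\mathbf p,i})\in[0,1].$$
We condition on the history before the block, and bound the error terms of Lemma 5.5 with $\mu'=\bar\mu_\tau$. This distribution does not depend on the samples, because the sequence is fixed in advance.

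*Approximation error.* Since $\bar\mu_\tau\le2Z\mu$ pointwise, we have $\dim_{\gamma'}(\bar\mu_\tau)\le D$ for $\gamma'=2Z\gamma\le4\epsilon^2/n^3$. Also $m+1\ge n^3D/\epsilon^2$. Therefore, with $\mathbf p\sim\rho_\tau$,
$$2\kappa n\sum_i\mathbb E\,e(\mathbf p,i)\le\frac{2n^3}{\epsilon}\cdot\frac{10\epsilon^2}{n^3}=20\epsilon.\tag{2}$$

*Sampling error.* Given $\mathcal Q$, each $\hat F(\mathbf q,i)$ is a scaled sum of independent Bernoulli variables. Its mean is $\bar\mu_\tau(\chi_{\mathbf q,i})$, and its variance is at most $H/(\epsilon B)$. Summing the variances gives $\mathbb E\Delta\le H/\sqrt{\epsilon B}$. Now use $B\ge T\epsilon^2/(4nr)$, $m^3\le T^{1/4}$ and $T^{1/4}\ge n^9r^3/\epsilon^6$:
$$nW\,\mathbb E\Delta\le\frac{8n^5r^2m^3}{\epsilon^{3/2}\sqrt B}\le\frac{16\,n^{11/2}r^{5/2}}{\epsilon^{5/2}\,T^{1/4}}\le\frac{16\,\epsilon}{n^{7/2}}\le2\epsilon.\tag{3}$$

*Regret.* Multiply the inequalities of Lemma 5.5 by $c(i,\mathbf p)\in[0,1]$ and sum over $i$. Clipping preserves the resulting bounds, since $c_\tau(\mathbf p)\in[0,1]$. With $n/\kappa=\epsilon$, (2) and (3), we obtain
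$$\mathbb E\,\hat c_\tau(\mathbf p)\le c_\tau(\mathbf p)+3\epsilon\quad\text{for every }\mathbf p,\qquad \mathbb E\langle\rho_\tau,c_\tau\rangle\le\mathbb E\langle\rho_\tau,\hat c_\tau\rangle+23\epsilon.$$
Proposition 1 bounds the average regret on the estimated losses by $9\epsilon/8$. Hence, for every $\mathbf p\in\mathcal G$,
$$\frac1Z\sum_\tau\big(\mathbb E\langle\rho_\tau,c_\tau\rangle-c_\tau(\mathbf p)\big)\le28\epsilon.$$
Running probes adds at most $\epsilon T$ to the expected loss, and so does step 3. The regret in losses is thus at most $30\epsilon T$. The regret in utilities is twice that. □

## 6. UPPER BOUNDS – PREDICTION

When the attackers are i.i.d., the same certificates reveal how the population responds to every strategy.

**THEOREM 6.1.** *Let $\mathcal G$ be downward closed, and let $\epsilon,\delta\in(0,1/2)$. Suppose the types are drawn i.i.d. from an unknown $\mu$, and a bound $D\ge\dim_\gamma(\mu)$ is given for $\gamma=\epsilon^2/(512n^3)$. In $\mathrm{poly}(n,r,D,1/\epsilon,\log(1/\delta))$ rounds, the defender can compute numbers $\pi(\mathbf p,i)$ such that, with probability at least $1-\delta$,*
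$$\sum_i|\pi(\mathbf p,i)-\mu(\chi_{\mathbf p,i})|\le\epsilon\qquad\text{for all }\mathbf p\in\mathcal G.$$

PROOF. Set $\kappa=16n/\epsilon$, $m=\lceil512n^3D/\epsilon^2\rceil$ and $\Delta_0=\epsilon/(16nW)$. Maintain a set $\mathcal B$ of unresolved strategies, initially $\mathcal G$. Run $\lceil\log_2(2|\mathcal G|/\delta)\rceil$ phases, stopping early if $\mathcal B$ becomes empty.

In each phase, choose probes for the uniform distribution on $\mathcal B$. By Hoeffding's inequality, polynomially many runs of each probe ensure that, with probability at least $1-\delta/2$, all estimates in all phases have error at most $\Delta_0$. For $\mathbf p\in\mathcal B$, put
$$\pi(\mathbf p,i)=\hat\ell(\mathbf p,i)-1/\kappa-W\Delta_0.$$
If $\sum_i\pi(\mathbf p,i)\ge1-\epsilon$, output these numbers and remove $\mathbf p$ from $\mathcal B$.

Suppose the estimates are accurate. Lemma 5.5 gives $\pi(\mathbf p,i)\le\mu(\chi_{\mathbf p,i})$ for all $i$, and the true probabilities sum to $1$. The total error at $\mathbf p$ is therefore exactly $1-\sum_i\pi(\mathbf p,i)$, so every output is correct. The lemma also bounds this error by
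$$G(\mathbf p)=2n/\kappa+2nW\Delta_0+2\kappa n\sum_ie(\mathbf p,i).$$
The expectation of $G(\mathbf p)$, over the samples and a uniform $\mathbf p\in\mathcal B$, is at most $\epsilon/8+\epsilon/8+\epsilon/4=\epsilon/2$. By Markov's inequality, in expectation at most half of $\mathcal B$ has $G(\mathbf p)>\epsilon$. Hence the probability that all estimates are accurate and yet some strategy survives every phase is at most $\delta/2$. □

**COROLLARY 6.2.** *Fix an unknown distribution over rankings of $n$ items. A query offers a menu and returns the top item of a fresh ranking. With probability at least $2/3$, all choice probabilities can be learned to $\ell_1$ error $\epsilon$ on every menu from $\exp(O(n^{1/3}\log^2(n/\epsilon)))$ adaptive queries.*

PROOF. Take $r=1$, and let $p_i=1$ mean that item $i$ is withheld. The nonempty menus form a downward closed set $\mathcal G$. Extend each ranking to a type by placing all withheld items below all offered ones. Apply Theorems 4.3 and 6.1. □

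## 7. LOWER BOUND

Could a polynomial number of rounds suffice for arbitrary attackers? We show that it cannot, and that any fast algorithm yields low-dimensional approximations.

Let $\nu$ be a distribution on subsets $A\subseteq[n]$, and write $\langle f,g\rangle=\nu(fg)$. For $S\subseteq[n]$, let $f_S(A)=\mathbb I[A\subseteq S]$. This is the conjunction of the literals "$l\notin A$" over $l\notin S$.

A *$\gamma$-witness family* of size $D$ consists of sets $S_1,\dots,S_D$ and pairwise orthogonal functions $\psi_1,\dots,\psi_D$ such that
$$|\psi_j|\le1,\qquad\nu(\psi_j)=0,\qquad\langle\psi_j,f_{S_j}\rangle\ge\gamma.$$

**THEOREM 7.1.** *Suppose $\nu$ has a $\gamma$-witness family of size $D$, where $\gamma>0$. Then there is a security game with $n+1$ targets, one resource and subset-closed schedules with the following property. For every $r$, every $T\le\gamma^3D/(144n)$ and every algorithm, some i.i.d. sequence of monotone linear attackers forces regret at least $\gamma T/8$. This holds even if the algorithm may play any strategy in $\mathcal P$.*

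PROOF. *The game.* Divide $[0,1]$ into $\lceil8/\gamma\rceil\le9/\gamma$ equal intervals. One of them contains $\nu(f_{S_j})$ for all $j$ in a set $J$ with $|J|\ge\gamma D/9$. Let $v=\max_{j\in J}\nu(f_{S_j})$.

The targets are $0,1,\dots,n$, and the schedules are the subsets of the sets $S_j$ with $j\in J$. The defender receives $1$ if target $0$ is attacked, and $0$ otherwise.

For each $A\subseteq[n]$ there is an attacker type. Its utility is $1-\frac1{2n}-p_l$ for $l\in A$, is $0$ for target $0$, and is $-1$ for all other targets. Ties go to the lowest index. This type attacks $0$ exactly when
$$A\subseteq S(\mathbf p):=\{l\in[n]:p_l\ge1-\tfrac1{2n}\}.$$
By a union bound, a mixed strategy with coverage $\mathbf p$ covers all of $S(\mathbf p)$ with probability at least $1/2$. So $S(\mathbf p)$ lies inside a schedule, and $\nu(f_{S(\mathbf p)})\le v$.

*The populations.* For $j\in J$, draw $A$ in each round from $\nu_j=(1+\psi_j/2)\nu$. Covering $S_j$ with certainty earns at least $v-\gamma/8+\gamma/2$ per round. Any $\mathbf p$ earns at most $v+a_j(\mathbf p)/2$, where $a_j(\mathbf p)=\langle\psi_j,f_{S(\mathbf p)}\rangle$. Let $\bar a_j=\frac1T\sum_t|a_j(\mathbf p_t)|\in[0,1]$. The regret under $\nu_j$ is at least
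$$T\big(3\gamma/8-\mathbb E_j[\bar a_j]/2\big).\tag{4}$$

*The information bound.* Bessel's inequality gives $\sum_j\langle\psi_j,f\rangle^2\le\nu(f^2)$ for every $f$. In particular, the average of $\bar a_j$ over $j\in J$ is always at most $|J|^{-1/2}$.

Fix $\mathbf p$, and let $\chi_i$ indicate an attack on $i$. Under $\nu_j$, this attack has probability $\nu(\chi_i)+\langle\psi_j,\chi_i\rangle/2$, which is at least $\nu(\chi_i)/2$. We bound relative entropy by the chi-squared divergence. The relative entropy of the observation under $\nu$ with respect to that under $\nu_j$ is then at most
$$\frac12\sum_{i:\,\nu(\chi_i)>0}\frac{\langle\psi_j,\chi_i\rangle^2}{\nu(\chi_i)}.$$
By Bessel's inequality, the sum of these bounds over $j$ is at most $(n+1)/2$.

The chain rule, Pinsker's inequality and concavity now bound the total variation distance between the transcripts under $\nu$ and $\nu_j$. On average over $j\in J$, it is at most $\sqrt{T(n+1)/(4|J|)}$. So for some $j\in J$,
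$$\mathbb E_j[\bar a_j]\le|J|^{-1/2}+\sqrt{\frac{T(n+1)}{4|J|}}\le2\sqrt{\frac{Tn}{|J|}}\le\frac\gamma2.$$
Substituting in (4) completes the proof. □

**COROLLARY 7.2.** *For large $n$, some game with $n+1$ targets and subset-closed schedules forces average regret at least $1/(8\sqrt n)$ at all horizons up to $n^{\Omega(\log n)}$. This holds for populations that are mixtures of at most $\sqrt n$ attackers with independent payoffs. In particular, no algorithm has regret $\mathrm{poly}(n,r)\,T^{1-c}$, for a constant $c>0$, against arbitrary monotone attackers.*

PROOF. Let $\nu$ be uniform, and let $s=\lfloor\frac12\log_2n\rfloor$. For each $R\subseteq[n]$ of size $s$, take $S_R=[n]\setminus R$ and $\psi_R(A)=(-1)^{|A\cap R|}$. This is a $2^{-s}$-witness family of size $\binom ns=n^{\Omega(\log n)}$.

Under $(1+\psi_R/2)\nu$, conditioning on $A\cap R$ makes the payoffs of different targets independent. The population is therefore a mixture of $2^s\le\sqrt n$ attackers with independent payoffs. Apply Theorem 7.1, with $r=1$ for the last assertion. □

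**COROLLARY 7.3.** *Suppose that, in every game with $n+1$ targets, subset-closed schedules and $r=1$, some algorithm has regret below $\gamma T$/8 at horizon $T$ against all monotone attackers. Then for every $\nu$, some space of dimension at most $D=\lceil144nT/\gamma^3\rceil$ approximates all the conjunctions $f_S$ to within $\gamma$ in $L^1(\nu)$.*

PROOF. Suppose there is no such space. We build a $\gamma$-witness family of size $D$, contradicting Theorem 7.1.

For $j\le D$, the span of $1,\psi_1,\dots,\psi_{j-1}$ has dimension at most $D$. So some $f_{S_j}$ is at $L^1(\nu)$ distance more than $\gamma$ from it. By the duality of $L^1$ and $L^\infty$, there is a function $\psi_j$ orthogonal to this span, with $|\psi_j|\le1$ and $\langle\psi_j,f_{S_j}\rangle>\gamma$. □

## 8. DISCUSSION

*The remaining gap.* For arbitrary attackers, with $r$ and $1/\epsilon$ polynomial in $n$, the number of rounds needed lies between $n^{\Omega(\log n)}$ and $2^{\tilde O(n^{1/3})}$. We have not closed this gap. By Corollary 7.3, a smaller exponent would give correspondingly smaller feature spaces for conjunctions under every distribution. Conversely, Theorem 5.1 turns any improvement of Theorem 4.3 into a better regret bound. The two directions use different norms, $L^1$ and $L^2$, and we do not know whether these are equivalent here.

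*Computational complexity.* Algorithm 1 keeps a weight for every strategy in $\mathcal G$, so its running time can be exponential in $n$. The exponents in Theorem 5.1 were chosen to keep the proof short, and we make no claim that they are optimal.

*Monitoring a single target.* Balcan et al. point out that a patrol may be able to watch only one target. Our algorithms work under this restriction. A probe needs one bit about one chosen target, and the other rounds need no feedback at all.

*On precision and the adversary.* Our bounds are polynomial in $r$ for a given approximate dimension. For linear attackers, it would be interesting to know whether $\log r$ suffices. Our analysis also requires that the attackers in a block be chosen without knowledge of that block's probes, which is where we use that the sequence is fixed in advance.

## REFERENCES

AUER, P., CESA-BIANCHI, N., FREUND, Y., AND SCHAPIRE, R. E. 2002. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing 32*, 1.

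BABAI, L., FRANKL, P., AND SIMON, J. 1986. Complexity classes in communication complexity theory. In *FOCS*.

BALCAN, M.-F., BERNASCONI, M., CASTIGLIONI, M., CELLI, A., HARRIS, K., AND WU, Z. S. 2025. Nearly-optimal bandit learning in Stackelberg games with side information. arXiv:2502.00204.

BALCAN, M.-F., BLUM, A., HAGHTALAB, N., AND PROCACCIA, A. D. 2015. Commitment without regrets: Online learning in Stackelberg security games. In *EC*.

BAZZI, L. 2009. Polylogarithmic independence can fool DNF formulas. *SIAM Journal on Computing 38*, 6.

BERNASCONI, M., CASTIGLIONI, M., CELLI, A., MARCHESI, A., TROVÒ, F., AND GATTI, N. 2023. Optimal rates and efficient algorithms for online Bayesian persuasion. In *ICML*.

BLAIS, E., O'DONNELL, R., AND WIMMER, K. 2010. Polynomial regression under arbitrary product distributions. *Machine Learning 80*.

BLUM, A., HAGHTALAB, N., AND PROCACCIA, A. D. 2014. Learning optimal commitment to overcome insecurity. In *NIPS*.

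BOLLINI, M., BACCHIOCCHI, F., COUTTS, S., CASTIGLIONI, M., AND MARCHESI, A. 2026. Learning in Bayesian Stackelberg games with unknown follower's types. arXiv:2602.00771.

CESA-BIANCHI, N. AND LUGOSI, G. 2006. *Prediction, Learning, and Games*. Cambridge University Press.

CHIERICHETTI, F., GIACCHINI, M., KUMAR, R., PANCONESI, A., AND TOMKINS, A. 2024. Tight bounds for learning RUMs from small slates. In *NeurIPS*.

CLARKSON, K. L. 1995. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM 42*, 2.

COHEN, M. B., LEE, Y. T., MUSCO, C., MUSCO, C., PENG, R., AND SIDFORD, A. 2015. Uniform sampling for matrix approximation. In *ITCS*.

DACHMAN-SOLED, D., FELDMAN, V., TAN, L.-Y., WAN, A., AND WIMMER, K. 2015. Approximate resilience, monotonicity, and the complexity of agnostic learning. In *SODA*.

DIAKONIKOLAS, I., KANE, D. M., AND REN, L. 2025. Faster algorithms for agnostically learning disjunctions and their implications. In *COLT*.

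FELDMAN, V. 2012. A complete characterization of statistical query learning with applications to evolvability. *Journal of Computer and System Sciences 78*, 5.

HAGHTALAB, N., FANG, F., NGUYEN, T. H., SINHA, A., PROCACCIA, A. D., AND TAMBE, M. 2016. Three strategies to success: Learning adversary models in security games. In *IJCAI*.

HAGHTALAB, N., LYKOURIS, T., NIETERT, S., AND WEI, A. 2022. Learning in Stackelberg games with non-myopic agents. In *EC*.

RAZBOROV, A. 2009. A simple proof of Bazzi's theorem. *ACM Transactions on Computation Theory 1*, 1.

SUSAN, F., GOLREZAEI, N., EMAMJOMEH-ZADEH, E., AND KEMPE, D. 2022. Active learning for non-parametric choice models. arXiv:2208.03346.
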